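\documentclass[11pt]{article}
\usepackage{amssymb, amsmath, amsthm}

\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{The Cost of Calculating the Shapley-Shubik Power Index \\
  in Weighted Majority Games \\ with Few Types of Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the calculation of the Shapley-Shubik power index in a
weighted majority game $G$ with $n$ players of $k$ types, where a type is a
class of symmetric players. The types need not be given, and all the weights
may differ. First, we give a deterministic algorithm that finds the types and
calculates every index with relative error $2^{-d}$ in time
$2^{O(k\log^2k)}|G|^{O(1)}d^{O(k)}$, where $|G|$ is the input size.
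We then show that, under the randomized exponential time hypothesis, no
algorithm attains even additive error $2^{-d}$ in time
$2^{k^{O(1)}}(|G|+d)^{o(k/\log k)}$. Under this hypothesis, and among bounds
with a prefactor $2^{k^{O(1)}}$, the exponents of our algorithm and of the
classical $n^{O(k)}$ enumeration are therefore optimal up to a factor
$O(\log k)$. The same hypothesis excludes exact calculation in polynomial time
as soon as the number of distinct weights may grow faster than $\log\log n$. \\
keywords: Games/Voting, power index, parameterized complexity,
integer programming, Lucas' theorem
\end{abstract}

\section{Introduction}

The number of votes that a member holds in a committee can be a poor guide to
the member's influence. The Shapley-Shubik power index (S-S index)~\cite{SS}
measures this influence by the probability that the member casts the deciding
vote when the members vote in a uniformly random order. We deal with
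{\em weighted majority games}, in which each of $n$ players has an integer
weight and a coalition wins if its total weight reaches a quota.

Calculating the S-S index of such a game is \#P-hard~\cite{DP}. It is
NP-complete to decide whether an index is positive~\cite{PK} or whether two
players are asymmetric~\cite{MM01}, and it is NP-hard to approximate an index
within a constant factor~\cite{EGGW}. The available methods include dynamic
programming and formal power series~\cite{MM00,KT}, enumeration~\cite{KW},
and random sampling~\cite{BMRPRS,UTM}.

In many voting bodies, the players fall into a small number of classes.
Let $n''$ be the number of distinct weights, and let $k\le n''$ be the number of
{\em types}, that is, of classes of symmetric players. Aziz and
Paterson~\cite{AP} calculated the Banzhaf index by enumerating how many players
of each weight join a coalition. This takes $n^{O(n'')}$ operations and applies
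equally to the S-S index. Ushioda, Tanaka, and Matsui~\cite{UTM} showed that
$O(k/\varepsilon^2)$ random permutations suffice to estimate the whole index
within total variation distance $\varepsilon$ with constant probability. They
remarked that $k$ itself is difficult to estimate, because testing asymmetry is
NP-complete. These results raise the question of how much a small number of
types can help.

This paper gives upper and lower bounds that nearly match. After the
definitions in Section~\ref{notation}, we show in Section~\ref{types} that the
types can be found in time $k^{O(k)}$ times a polynomial. In
Section~\ref{ours}, we calculate the leading $d$ bits of every index, however
small it is, at a cost that grows as $d^{O(k)}$. In Section~\ref{lower}, we show
that the exponent cannot be reduced to $o(k/\log k)$, either for this task or
for exact calculation. This lower bound assumes the randomized exponential time
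hypothesis (rETH) and allows a prefactor $2^{k^{O(1)}}$. We do not exclude a
running time of $f(k)$ times a polynomial for {\em every} function $f$. We show,
however, that the usual way of doing so, a deterministic W[1]-hardness
reduction, would yield an exponential speedup over exhaustive search for
Max-3-SAT. Table~\ref{summary} collects the bounds.

\begin{table}[htb]
\caption{Running Time for Games with $k$ Types.}\label{summary}
\begin{center}\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{|l|c|c|c|}
\hline
Task & Earlier bound in $k$ & This paper & Impossible under rETH \\
\hline
Finding the types & & $k^{O(k)}$ & \\
\hline
Total variation $2^{-d}$ & $k\,4^d$ \cite{UTM}
  & $2^{O(k\log^2k)}d^{O(k)}$ & $2^{k^{O(1)}}d^{o(k/\log k)}$ \\
\hline
Relative error $2^{-d}$ & $n^k$ (cf.~\cite{AP})
  & $2^{O(k\log^2k)}d^{O(k)}$ & $2^{k^{O(1)}}d^{o(k/\log k)}$ \\
\hline
Exact value & $n^k$ (cf.~\cite{AP}) & & $2^{k^{O(1)}}n^{o(k/\log k)}$ \\
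 & & & and $2^{2^{o(k)}}$ \\
\hline
\end{tabular}
\end{center}
Factors polynomial in the input size are omitted.
The bound $n^k$ assumes that the types are given.
\end{table}

The closest earlier algorithm is due to Chen, Ma, Mao, and
Zhang~\cite[Theorem~A.1]{CMMZ}. For a fixed number of distinct weights, they
approximate the number of knapsack solutions with polylogarithmic dependence on
the accuracy. Like them, we use weight reduction~\cite{FT} and the summation of
polynomials over integer points~\cite{Bar,DHKW}. The number of coalitions for
which a player is decisive is a difference of two knapsack counts, and it can be
exponentially smaller than either. Relative error therefore requires a further
step, which locates the dominant terms by a parity argument of the kind used by
Bell~\cite{Bell}.

For the lower bound, the classical reductions from Subset Sum do not suffice.
They make it hard to decide whether an index is positive, and this question is
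easy when there are few distinct weights~\cite{FGR}. We use instead the fact
that, modulo~$2$, one class of $s$ equal players can imitate $\Theta(\log s)$
players of different weights. The underlying use of Lucas' theorem goes back to
work on Hilbert's tenth problem~\cite{JM}. We connect the imitated players by a
Bene\v{s} network, a tool that Curticapean et al.~\cite{CDNW} used to derive
lower bounds of the type proved by Marx~\cite{Marx} for subgraph problems.

\section{Notations and Definitions}\label{notation}

A weighted majority game on $N=\{1,\ldots,n\}$ is a list
$G=[q;w_1,\ldots,w_n]$ of positive integers with $q\le\sum_iw_i$. We write
$|G|\ge n$ for the length of its binary encoding. For a coalition
$S\subseteq N$, we put $\chi(S)=1$ if $\sum_{i\in S}w_i\ge q$ ($S$ {\em wins}),
and $\chi(S)=0$ otherwise ($S$ {\em loses}). The quota is a {\em simple
majority} if $\sum_iw_i=2q-1$. A {\em swing} of player $i$ is a losing coalition
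$S\subseteq N\setminus\{i\}$ such that $S\cup\{i\}$ wins. The S-S index is
\[
 \varphi_i=\sum_{S:\ \text{swing of }i}\frac{|S|!\,(n-1-|S|)!}{n!}.
\]

\begin{assumption}
We have $n\ge2$ and $w_1\ge w_2\ge\cdots\ge w_n$.
\end{assumption}

Players $i$ and $j$ are {\em symmetric} if $\chi(S\cup\{i\})=\chi(S\cup\{j\})$
for all $S\subseteq N\setminus\{i,j\}$. For $i<j$, every term in the standard
identity
\[
 \varphi_i-\varphi_j=\sum_{S\subseteq N\setminus\{i,j\}}
 \frac{|S|!\,(n-2-|S|)!}{(n-1)!}\bigl(\chi(S\cup\{i\})-\chi(S\cup\{j\})\bigr)
\]
is nonnegative. Hence, two players are symmetric exactly when their indices are
equal, and the types are intervals of $N$. Their number $k$ is the quantity
denoted by $|N^*|$ in~\cite{UTM}. For example, $[50;40,30,20,10]$ has $n''=4$
and $k=3$.

Running times count bit operations, and all hidden constants are absolute
unless stated otherwise. In asymptotic bounds, $\log t$ means
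$\max\{2,\log_2t\}$. We use the following known results. The Appendix explains
the dependence on the dimension in~(3).

\begin{theorem}\label{tools}
{\rm (1)~\cite{Kan,FT}} An integer linear program with $t$ variables and
encoding length $L$ can be solved in time $t^{O(t)}L^{O(1)}$.

\noindent
{\rm (2)~\cite{FT}} Given $a\in\mathbb Q^t$ and an integer $B\ge2$, one can
find in polynomial time a vector $a'\in\mathbb Z^t$ with
$\|a'\|_\infty\le2^{4t^3}B^{t(t+2)}$ such that $a\cdot x$ and $a'\cdot x$ have
the same sign for all $x\in\mathbb Z^t$ with $\|x\|_1<B$.

\noindent
{\rm (3)~\cite{Bar,BP,DHKW}} Let a polytope in $\mathbb R^k$ be given by $O(k)$
inequalities with $L$-bit integer coefficients. A polynomial of degree at most
$D\ge2$ with $L'$-bit rational coefficients can be summed exactly over the
integer points of the polytope in time $(kL)^{O(k\log k)}D^{O(k)}(L')^{O(1)}$.
\end{theorem}

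The exponential time hypothesis (ETH) states that, for some $\gamma>0$, no
deterministic algorithm solves 3-SAT with $\nu$ variables in time
$O(2^{\gamma\nu})$. The hypothesis rETH states the same for randomized
algorithms with error probability at most $1/3$.

\section{Types and the Naive Algorithm}\label{types}

In this section, we find the types and describe the naive exact algorithm.
The idea is to test a whole partition for symmetry at once, instead of testing
one pair of players.

Let $N_1,\ldots,N_t$ be a partition of $N$ into intervals. For
$0\le x\le|N_j|$, let $\lo_j(x)$ and $\hi_j(x)$ be the total weights of the last
$x$ and of the first $x$ players in $N_j$, respectively. We consider the system
\begin{equation}\label{test}
 \sum_{j=1}^t\lo_j(x_j)\le q-1,\qquad \sum_{j=1}^t\hi_j(x_j)\ge q,\qquad
 x_j\in\{0,1,\ldots,|N_j|\}.
\end{equation}

\begin{description}
\item[\underline{Algorithm B1}]
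\item[Step~0:] Start with the partition $\{N\}$.
\item[Step~1:] If (\ref{test}) has no solution, output the partition and stop.
 Otherwise, take a solution $x$, and let $S$ consist of the last $x_j$ players
 of each $N_j$.
\item[Step~2:] While $S$ loses, replace some player $i+1\in S$ by a player
 $i\notin S$ of the same interval. Cut the partition between the two players of
 the final replacement, and go to Step~1.
\end{description}

A {\em compact form} of $G$ consists of the sizes $n_1,\ldots,n_k$ of the types
and positive integers $a_1,\ldots,a_k,q'$ of $O(k^3\log n)$ bits, such that a
coalition with $x_j$ players of type $j$ wins exactly when $a\cdot x\ge q'$.

\begin{theorem}\label{findtypes}
{\rm (1)} Algorithm~B1 outputs the types in time $k^{O(k)}|G|^{O(1)}$.

\noindent
{\rm (2)} Given the types, a compact form can be found in time $|G|^{O(1)}$.
\end{theorem}

\noindent
Proof.
(1) The coalition $S$ in Step~1 loses. Each replacement decreases
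$\sum_{i\in S}i$. When no replacement is possible, $S$ consists of the first
$x_j$ players of each $N_j$, and so it wins. Thus, Step~2 ends within $n^2$
replacements, and the final one exhibits two consecutive asymmetric players.
It follows that every interval is always a union of types, and that Step~1 is
executed at most $k$ times.

Suppose that (\ref{test}) has no solution. For each vector $x$, either the
lightest coalition with counts $x$ wins or the heaviest one loses. Hence,
$\chi(S)$ depends only on the counts $|S\cap N_j|$, and every interval is a
single type.

The piecewise linear interpolation of $\lo_j$ is convex, and that of $\hi_j$ is
concave. We can therefore linearize (\ref{test}), as in~\cite{BFNST}. We
introduce integer variables $y_j,z_j$, require $y_j$ to be at least every linear
piece of $\lo_j$ at $x_j$ and $z_j$ to be at most every linear piece of $\hi_j$
at $x_j$, and impose $\sum_jy_j\le q-1$ and $\sum_jz_j\ge q$. This program has at
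most $3k$ variables and $O(n)$ constraints, so Theorem~\ref{tools}~(1) gives the
time bound.

(2) Permuting the weights within the types does not change $\chi$. Averaging
over all such permutations shows that we may replace each weight of type $j$ by
the mean weight $\bar a_j$ of that type. We then apply Theorem~\ref{tools}~(2)
to $(\bar a_1,\ldots,\bar a_k,q)$ with $B=n+2$.
\qed

\smallskip

Fix a player $i$ of type $c$. We put $m_c=n_c-1$ and $m_j=n_j$ for $j\ne c$.
Write $|x|=\sum_jx_j$ and
\[
 X=\{x\in\mathbb Z^k\mid 0\le x_j\le m_j\ (\forall j),\;\;
     q'-a_c\le a\cdot x\le q'-1\}.
\]
Grouping the swings according to their counts gives
\begin{equation}\label{naive}
 \varphi_i=C\sum_{x\in X}F(x),\qquad
 C=\frac{\prod_jm_j!}{n!},\qquad
 F(x)=\frac{|x|!}{\prod_jx_j!}\cdot\frac{(n-1-|x|)!}{\prod_j(m_j-x_j)!}.
\end{equation}
The naive algorithm evaluates the at most $n^k$ terms of this sum one by one.

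\section{Our Algorithm}\label{ours}

In this section, we approximate (\ref{naive}) with relative error
$\varepsilon=2^{-d}$, where $d\ge2$ is an integer. The set $X$ may be as sparse
as the solution set of a linear equation. We therefore do not know in advance
where the largest terms lie, or how large they are. We first enclose these terms
in a few polytopes, on whose integer points $\ln F$ varies little. On these
points, $F$ can be replaced by a polynomial of low degree.

Let $u_1,\ldots,u_{2k}$ be the affine functions $x_1,\ldots,x_k$ and
$m_1-x_1,\ldots,m_k-x_k$. We put $v_l(x)=|x|$ for $l\le k$ and
$v_l(x)=n-1-|x|$ for $l>k$, and define
\[
 I(x)=\sum_{l:\,u_l(x)>0}u_l(x)\ln\frac{u_l(x)}{v_l(x)}.
\]
The entropy bounds for multinomial coefficients~\cite[Theorem~11.1.3]{CT},
applied to both factors of $F$, give
\begin{equation}\label{entropy}
 n^{-2k}e^{-I(x)}\le F(x)\le e^{-I(x)}\qquad(x\in X).
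\end{equation}

We divide the nonnegative integers into the ranges
$\{0\},[1,2),[2,4),[4,8),\ldots$. A {\em cell} is a nonempty subset of $X$
obtained by prescribing a range for each $u_l$ and each $v_l$. The cells
partition $X$, and there are $(\log n)^{O(k)}$ ways to prescribe the ranges.
Each cell is the set of integer points of a polytope with $O(k)$ inequalities.

\begin{lemma}\label{poly}
For each cell $Y$, one can calculate in time $(k+d+\log n)^{O(1)}$ a rational
polynomial $P$ of degree $O(d+\log n)$, written as a sum of univariate
polynomials in the $u_l$ and $v_l$, such that
$|P(x)-\ln F(x)|\le\varepsilon/10$ for all $x\in Y$.
\end{lemma}

\noindent
Proof.
The function $\ln F$ is a signed sum of $2k+2$ terms $\ln u!$, where $u$ is
either zero on $Y$ or confined to a range $[U,2U)$. In the latter case, we put
$y=1+3U/2\le2n$ and $h=u-3U/2$, so that $|h|\le y/3$. Then
\[
 \ln u!=\ln\Gamma(y)+\frac{\Gamma'(y)}{\Gamma(y)}h
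   +\sum_{s\ge2}\frac{\zeta(s,y)}{s}(-h)^s,\qquad
 \zeta(s,y)=\sum_{t\ge0}(y+t)^{-s}\le2y^{1-s}.
\]
The term of degree $s\ge2$ is at most $2n3^{-s}$ in absolute value. It thus
suffices to truncate at a degree $D=O(d+\log n)$ and to calculate the
coefficients to $O(D\log n)$ binary places. Euler-Maclaurin summation does this
in time polynomial in $D$ (see~\cite{Joh}).
\qed

\smallskip

From now on, we fix a cell $Y$ and put $I^*=\min_{x\in Y}I(x)$. We ignore every
index $l$ for which $u_l$ vanishes on $Y$. For each remaining $l$, let
$[U_l,2U_l)$ and $[V_l,2V_l)$ be the ranges of $u_l$ and $v_l$, so that
$1\le U_l\le V_l<n$. For $x,z\in Y$, we define
\[
 r_l(x)=\frac{u_l(x)}{v_l(x)},\quad
 \lambda_l=\left\lceil\frac{V_l}{\sqrt{U_l}}\right\rceil,\quad
 \rho_l(x)=\lambda_lr_l(x),\quad
 T_z(x)=\sum_lu_l(x)\ln r_l(z).
\]
The vector $\rho(x)$ has at most $2k$ coordinates, all in $[0,n)$. The function
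$T_z$ is affine and satisfies $T_z(z)=I(z)$. We write $\|\cdot\|$ for the
Euclidean norm.

\begin{lemma}\label{geometry}
{\rm (1)} For all $x,z\in Y$,
\[
 \tfrac1{16}\|\rho(x)-\rho(z)\|^2\le I(x)-T_z(x)\le2\|\rho(x)-\rho(z)\|^2.
\]
{\rm (2)} If $x,y\in Y$ satisfy $x\equiv y\pmod2$ and $I(x),I(y)\le I^*+\tau$,
then $\|\rho(x)-\rho(y)\|\le8\sqrt\tau$.
\end{lemma}

\noindent
Proof.
(1) In each of the groups $l\le k$ and $l>k$ that is not entirely ignored, the
ratios $r_l$ sum to one. Hence,
\[
 I(x)-T_z(x)=\sum_lv_l(x)
 \left[r_l(x)\ln\frac{r_l(x)}{r_l(z)}-r_l(x)+r_l(z)\right].
\]
By Taylor's theorem, the bracket equals $(r_l(x)-r_l(z))^2/(2\xi)$ for some
$\xi\in[U_l/(2V_l),\,2U_l/V_l]$. The $l$-th term is therefore between $1/4$ and
$2$ times $(V_l^2/U_l)(r_l(x)-r_l(z))^2$. Since $V_l/\sqrt{U_l}\ge1$, we have
$\lambda_l^2/4\le V_l^2/U_l\le\lambda_l^2$, and the claim follows.

(2) The midpoint $z=(x+y)/2$ is integral, so it belongs to $Y$ and
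$I(z)\ge I^*$. Since $T_z(x)+T_z(y)=2I(z)$, part~(1) gives
\begin{align*}
 2\tau\ge I(x)+I(y)-2I(z)
 &\ge\tfrac1{16}\bigl(\|\rho(x)-\rho(z)\|^2+\|\rho(y)-\rho(z)\|^2\bigr)\\
 &\ge\tfrac1{32}\|\rho(x)-\rho(y)\|^2,
\end{align*}
as required.
\qed

\smallskip

Thus, the large terms form at most $2^k$ clusters in the coordinates $\rho$.
We find the clusters by subdivision. For $\sigma\in\{1,2,4,\ldots\}$, a
{\em $\sigma$-cube} is a set $Q=\prod_l[\alpha_l,\alpha_l+\sigma)$ with
$\alpha_l\in\sigma\mathbb Z$. The set $Y_Q=\{x\in Y\mid\rho(x)\in Q\}$ is cut out
of $Y$ by the linear inequalities
\[
 \alpha_lv_l(x)\le\lambda_lu_l(x)\le(\alpha_l+\sigma)v_l(x)-1.
\]
If $Y_Q\ne\emptyset$, we find a point $z\in Y_Q$ by integer programming. We
obtain an affine function $T_Q$ from $T_z$ by replacing each $\ln r_l(z)$ with a
multiple of $1/n$ at distance at most $1/n$. Since $\sum_lu_l=n-1$,
Lemma~\ref{geometry}~(1) implies that
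\begin{equation}\label{linear}
 |I(x)-T_Q(x)|\le4k\sigma^2+1\le5k\sigma^2\qquad(x\in Y_Q).
\end{equation}

We put $\Lambda=3k\lceil\log_2n\rceil+d+3$. Let $E(t)$ be the Taylor polynomial
of $e^t$ of degree $80\Lambda$. For $|t|\le10\Lambda$, its relative error is at
most $e^{10\Lambda}(e/8)^{80\Lambda}\le\varepsilon/10$. The algorithm for one
player is as follows.

\begin{description}
\item[\underline{Algorithm B2}]
\item[Step~0:] Execute Steps 1--4 for every cell $Y$. Output $C$ times the sum
 of the returned values. (The output is $0$ if there is no cell.)
\item[Step~1:] Let $\sigma$ be the least power of two with $\sigma\ge n$. Let
 the list $\mathcal Q$ consist of the cube $\prod_l[0,\sigma)$.
\item[Step~2:] Delete every $Q\in\mathcal Q$ with $Y_Q=\emptyset$. For the other
 cubes, calculate $\mu_Q=\min_{x\in Y_Q}T_Q(x)$. Set
 $\theta:=\min_Q\mu_Q+\Lambda+10k\sigma^2$, and delete every $Q$ with
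 $\mu_Q>\theta$.
\item[Step~3:] If $\sigma>1$, replace each cube by the $(\sigma/2)$-cubes that
 it contains, set $\sigma:=\sigma/2$, and go to Step~2.
\item[Step~4:] Let
 $Y'=\bigcup_{Q\in\mathcal Q}\{x\in Y_Q\mid T_Q(x)\le\theta\}$, and choose
 $z\in Y'$. With $P$ from Lemma~\ref{poly}, return
 \[
  e^{P(z)}\sum_{x\in Y'}E\bigl(P(x)-P(z)\bigr).
 \]
\end{description}

\noindent
The sum in Step~4 is calculated cube by cube, using Theorem~\ref{tools}~(3).

\begin{lemma}\label{search}
{\rm (1)} At most $\Lambda^{O(k)}$ cubes survive each execution of Step~2.

\noindent
{\rm (2)} We have
$\{x\in Y\mid I(x)\le I^*+\Lambda\}\subseteq Y'\subseteq
 \{x\in Y\mid I(x)\le I^*+\Lambda+20k\}$.
\end{lemma}

\noindent
Proof.
Call $x\in Y$ {\em good} if $I(x)\le I^*+\Lambda$. Initially, the sets $Y_Q$
with $Q\in\mathcal Q$ cover all good points. Suppose that this holds at the
start of Step~2. A minimizer of $I$ is good, so (\ref{linear}) gives
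$|\min_Q\mu_Q-I^*|\le5k\sigma^2$. A good point $x\in Y_Q$ then satisfies
$T_Q(x)\le I^*+\Lambda+5k\sigma^2\le\theta$, and it remains covered.
Conversely, every $x\in Y_Q$ with $T_Q(x)\le\theta$ satisfies
\begin{equation}\label{witness}
 I(x)\le I^*+\Lambda+20k\sigma^2.
\end{equation}
Induction down to $\sigma=1$ proves~(2).

For each surviving cube $Q$, choose a point of $Y_Q$ that
satisfies~(\ref{witness}). By Lemma~\ref{geometry}~(2), the images under $\rho$
of two chosen points with the same residue modulo~$2$ are at distance at most
$8\sigma\sqrt{\Lambda+20k}$. Hence, at most $2^k(8\sqrt{\Lambda+20k}+2)^{2k}$
cubes survive. As $\Lambda\ge3k$, this proves~(1).
\qed

\smallskip

We run Algorithm~B2 for one player of each type, and denote the resulting
estimates by $\varphi_i^{\rm B2}$. They are written as floating-point numbers.

\begin{theorem}\label{upper}
For every weighted majority game with $k$ types and every integer $d\ge2$, the
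following hold.

\noindent
{\rm (1)} Every player $i$ satisfies
$|\varphi_i^{\rm B2}-\varphi_i|\le2^{-d}\varphi_i$.

\noindent
{\rm (2)} Given a compact form, the $k$ estimates are obtained in time
$(k\log n)^{O(k\log k)}d^{O(k)}$.

\noindent
{\rm (3)} Given only $G$, all the estimates are obtained in time
$2^{O(k\log^2k)}|G|^{O(1)}d^{O(k)}$.
\end{theorem}

\noindent
Proof.
(1) By (\ref{entropy}), Lemma~\ref{search}~(2), and $|Y|\le n^k$,
\[
 \sum_{x\in Y\setminus Y'}F(x)\le n^ke^{-I^*-\Lambda}
 \le\frac{\varepsilon}{10}\,n^{-2k}e^{-I^*}
 \le\frac{\varepsilon}{10}\sum_{x\in Y}F(x).
\]
On $Y'$, the function $\ln F$ varies by at most
$\Lambda+20k+2k\ln n\le9\Lambda$. Hence, $|P(x)-P(z)|\le10\Lambda$ for
$x\in Y'$, and the ratio of $e^{P(z)}E(P(x)-P(z))$ to $F(x)$ lies between
$e^{-\varepsilon/10}(1-\varepsilon/10)$ and
$e^{\varepsilon/10}(1+\varepsilon/10)$.

The polynomial sums are exact and positive. We calculate $\ln C$ as in
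Lemma~\ref{poly}. We then evaluate the factors $Ce^{P(z)}$ and the final sum in
floating-point arithmetic, with total relative error at most $\varepsilon/10$.
Numbers of $O(\Lambda)$ bits suffice, since there is no cancellation. The ratio
of the output to $\varphi_i>0$ is thus between $1-0.4\varepsilon$ and
$e^{0.4\varepsilon}\le1+\varepsilon$. If $\varphi_i=0$, then $X=\emptyset$ and
the output is $0$.

(2) There are $(\log n)^{O(k)}$ candidates for a cell. For each cell, Step~2 is
executed $O(\log n)$ times, on at most $4^k\Lambda^{O(k)}$ cubes. Every polytope
that occurs has $O(k)$ inequalities with coefficients of $O(k^3\log n)$ bits,
independently of $d$. Indeed, $|T_Q|\le n^2$ on $Y$, so the inequality
$T_Q(x)\le\theta$ can be dropped if $\theta>n^2$. The polynomial in Step~4 has
degree $O(\Lambda^2)$ and coefficients of $\Lambda^{O(1)}$ bits, and it can be
expanded in time $\Lambda^{O(k)}$. By Theorem~\ref{tools}~(1) and~(3), the total
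time is $(k\log n)^{O(k\log k)}\Lambda^{O(k)}$. Finally,
$\Lambda=O(dk\log n)$.

(3) We combine (2) with Theorem~\ref{findtypes}, and use
$(\ln n)^s\le s!\,n$ for an integer $s=O(k\log k)$.
\qed

\smallskip

The same inequality gives $d^{O(k)}\le(2k/\gamma)^{O(k)}2^{\gamma d}$ for
$0<\gamma\le1$, and we obtain the following.

\begin{corollary}
For each fixed $\gamma>0$, all the indices can be calculated deterministically
with relative error $\varepsilon$, and hence within total variation distance
$\varepsilon/2$, in time
$2^{O_\gamma(k\log^2k)}|G|^{O(1)}\varepsilon^{-\gamma}$.
\end{corollary}

\section{Lower Bounds}\label{lower}

In this section, we show that a few classes of players can encode a large
satisfiability problem. As an example, the congruence
\[
 (1+t)^{21}\equiv(1+t)(1+t^4)(1+t^{16})\pmod 2
\]
shows that $21$ players of weight $w$ act like three players of weights
$w$, $4w$, and $16w$ when coalitions are counted modulo~$2$. The weights
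imitated by one class are tied to one another, so that linear equations can
shift the corresponding bits only as a block. We overcome this restriction by
decomposing an arbitrary permutation of bits into a small number of such shifts.

A {\em one-in-three system} is a list of equations $y+y'+y''=1$ in 0-1
variables. A variable may be repeated within an equation, and every variable
occurs in some equation.

\begin{lemma}\label{unique}
Under rETH, there exists $\gamma>0$ such that no bounded-error randomized
algorithm decides in time $O(2^{\gamma m})$ whether a one-in-three system of $m$
equations has an odd number of solutions. Under ETH, the same holds for
deterministic algorithms that decide whether it has a solution.
\end{lemma}

\noindent
Proof.
Calabro et al.~\cite{CIKP} showed that rETH implies the same hypothesis for
3-CNF formulas with at most one satisfying assignment. For every $\eta>0$, the
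sparsification lemma~\cite{IPZ} writes a 3-CNF formula with $\nu$ variables, in
time $2^{\eta\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\eta\nu}$ 3-CNF
formulas with $O_\eta(\nu)$ clauses each. If the original formula has at most
one satisfying assignment, so does each of these. It remains to translate a
formula into a one-in-three system of linear size with the same number of
solutions.

The equation $z+z+z'=1$ forces $z=0$ and $z'=1$. Then $y+\bar y+z=1$ defines
the negation $\bar y$, and $y+z+z=1$ forces $y=1$. For given $y_1,y_2$, the
equations
\[
 e+e_1+\bar y_1=1,\qquad e+e_2+\bar y_2=1,\qquad e_1+e_2+e_3=1
\]
have a unique solution, in which $e=y_1\wedge y_2$. These gates give the
translation.
\qed

\smallskip

By repeating equations, we may assume that $m\ge2$ is a power of two. The next
lemma trades the number of distinct weights against the number of players.

\begin{lemma}\label{reduction}
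Let $\Psi$ be a one-in-three system of $m$ equations, where $m\ge2$ and
$r\le m$ are powers of two, and let $p$ be a prime. One can construct, in time
$(mp^{m/r})^{O(1)}$, a game $G$ with a simple majority quota and an odd number
$n$ of players that has the following properties.

\noindent
{\rm (1)} We have $n''=O(r\log m)$ and $n\ge4^{m/(3r)-1}$.

\noindent
{\rm (2)} The number $Z=\frac n2\binom{n-1}{(n-1)/2}\varphi_n$ is an integer,
and it is congruent modulo $p$ to the number of solutions of $\Psi$.
\end{lemma}

\noindent
Proof.
We use the positions $0,1,\ldots,4m-1$. For $0\le e<m$, we place the three
variables of equation $e$ at the positions $e$, $m+e$, and $2m+e$. Let $\pi$ be
a permutation of the positions that moves the occurrences of each variable in
one cycle and fixes the last $m$ positions. The solutions of $\Psi$ correspond
bijectively to the vectors $y\in\{0,1\}^{4m}$ with
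\begin{equation}\label{positions}
 y_{\pi(t)}=y_t\;\;(\forall t),\qquad
 y_e+y_{m+e}+y_{2m+e}=1,\quad y_{3m+e}=0\;\;(0\le e<m).
\end{equation}

By the theorem of Bene\v{s}~\cite{Ben,Wak}, we can write
$\pi=\pi_H\circ\cdots\circ\pi_1$ in polynomial time, where $H=2\log_2(4m)-1$
and each $\pi_\ell$ exchanges some pairs of positions that differ only in one
binary digit, which depends only on $\ell$. In particular, for each $\ell$ the
displacement $\pi_\ell(t)-t$ takes at most three values.

We cut the positions into $4r$ consecutive blocks of length $b=m/r$. For each
$\ell$, we split every block into at most three nonempty {\em pieces} according
to this displacement. We denote the pieces by $A_j$ $(j\in J_\ell)$, where the
index sets $J_1,\ldots,J_H$ are disjoint, and we put $J_{H+1}=J_1$. There are at
most $12rH$ pieces in total. With $\beta=p^2\ge4$, we define
\[
 o_j=\min A_j,\qquad n_j=\sum_{t\in A_j}\beta^{\,t-o_j}<\beta^b.
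\]
For each piece, we take two variables $x_j,x_j'\in\{0,1,\ldots,n_j\}$ and impose
the equations
\begin{align}
 x_j+x_j'&=n_j &&(\forall j),\label{eq1}\\
 \sum_{j\in J_\ell}\beta^{\pi_\ell(o_j)}x_j
   +\sum_{j\in J_{\ell+1}}\beta^{o_j}x_j'&=\sum_{t=0}^{4m-1}\beta^t
   &&(1\le\ell\le H),\label{eq2}\\
 \sum_{j\in J_1:\,o_j<3m}\beta^{\,o_j\bmod m}x_j&=\sum_{e=0}^{m-1}\beta^e,
   &&\sum_{j\in J_1:\,o_j\ge3m}x_j=0.\label{eq3}
\end{align}
We define $Z$ as the sum of
$\prod_j\binom{n_j}{x_j}\binom{n_j}{x_j'}=\prod_j\binom{n_j}{x_j}^2$ over all the
solutions of (\ref{eq1})--(\ref{eq3}).

First, we determine $Z$ modulo $p$. Since $\beta$ is a power of $p$,
\[
 (1+\xi)^{n_j}\equiv\prod_{t\in A_j}\bigl(1+\xi^{\beta^{t-o_j}}\bigr)\pmod p.
\]
Hence, $\prod_j\binom{n_j}{x_j}^2$ is congruent to $1$ if there exist vectors
$y^1,\ldots,y^H\in\{0,1\}^{4m}$ with
\[
 x_j=\sum_{t\in A_j}y_t^\ell\,\beta^{\,t-o_j}
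 \qquad(1\le\ell\le H,\ j\in J_\ell),
\]
and it is congruent to $0$ otherwise. These vectors are unique when they exist.
Consider such an $x$, let $x'$ be given by (\ref{eq1}), and put $y^{H+1}=y^1$.
For $j\in J_\ell$ and $t\in A_j$, we have $\pi_\ell(o_j)+t-o_j=\pi_\ell(t)$.
Thus, (\ref{eq2}) reads
\[
 \sum_ty_t^\ell\beta^{\pi_\ell(t)}+\sum_t(1-y_t^{\ell+1})\beta^t=\sum_t\beta^t,
\]
which means that $y^{\ell+1}_{\pi_\ell(t)}=y_t^\ell$ for all $t$. Together, these
equations say that $y^1$ determines $y^2,\ldots,y^H$ and satisfies
$y^1_{\pi(t)}=y^1_t$. Since $b$ divides $m$, the left-hand side of the first
equation in (\ref{eq3}) is $\sum_e(y^1_e+y^1_{m+e}+y^1_{2m+e})\beta^e$, and each
of its digits is at most $3<\beta$. Therefore, (\ref{eq3}) expresses the
remaining conditions of (\ref{positions}) for $y^1$. It follows that $Z$ is
congruent to the number of solutions of $\Psi$.

Next, we construct the game. All the coefficients in (\ref{eq1})--(\ref{eq3})
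are nonnegative integers. At the point $x_j=x_j'=n_j$ $(\forall j)$, each
left-hand side attains its maximum and is at least the corresponding right-hand
side. Let $K$ be one more than the largest of these maxima. We multiply the
equations by $1,K,K^2,\ldots$ and add them. By the uniqueness of base-$K$
expansions, the system is equivalent to the resulting equation
\[
 \sum_j(a_jx_j+a_j'x_j')=c.
\]
The coefficients are positive because of (\ref{eq1}), and they have
$(m\log p)^{O(1)}$ bits. We put $s=\sum_jn_j$ and
$W=\sum_jn_j(a_j+a_j')\ge c$.

The game has $n_j$ {\em ordinary} players of weight $a_j$ and $n_j$ ordinary
players of weight $a_j'$ for every $j$. Exactly $Z$ sets of ordinary players
have weight $c$, and each of them has $s$ members by (\ref{eq1}). We add two
{\em large} players of weights $2W-c$ and $W+c$, and a player $n$ of weight $1$.
Then $n=2s+3$, and the total weight is $4W+1$. We set $q=2W+1$.

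The swings of player $n$ are the sets of other players with weight $2W$. Each
contains exactly one large player. Those containing the first large player
correspond to the sets of ordinary players of weight $c$, and those containing
the second are their complements in $N\setminus\{n\}$. Hence, there are $2Z$
swings, each of size $s+1=(n-1)/2$, which proves~(2).

Finally, $n''\le24rH+3$ and $n\le24rH\beta^b+3$, which gives the bounds on $n''$
and on the construction time. Some piece has at least $b/3$ elements, and so
$n\ge4^{b/3-1}$.
\qed

\smallskip

The following theorem is the main lower bound. It is stated for the number
$\kappa=n''$ of distinct weights, so it does not rely on the types being hidden.

\begin{theorem}\label{lowerbound}
Consider the problem of calculating $\varphi_n$ with additive error at most
$4^{-n}$ in games with a simple majority quota and $\kappa$ distinct weights.
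Under rETH, no randomized algorithm with success probability at least $2/3$
solves this problem

\noindent
{\rm (1)} in time $2^{\kappa^{O(1)}}|G|^{o(\kappa/\log\kappa)}$, or

\noindent
{\rm (2)} in time $2^{2^{o(\kappa)}}|G|^{O(1)}$, or

\noindent
{\rm (3)} in time $|G|^{O(1)}$ on the games with $\kappa\le g(n)\log\log n$,
where $g$ is any fixed function tending to infinity.

\noindent
Under ETH, no deterministic algorithm solves it

\noindent
{\rm (4)} in time $2^{\kappa^{O(1)}}|G|^{o(\kappa/\log^2\kappa)}$.
\end{theorem}

\noindent
Proof.
Since $\frac n2\binom{n-1}{(n-1)/2}4^{-n}<\frac12$, a solution of the problem
for the game of Lemma~\ref{reduction} determines $Z$ by rounding, in time
polynomial in $n$. We may assume that the time bounds are nondecreasing in
$\kappa$. In (1)--(3), we take $p=2$, so that $Z$ gives the parity of the number
of solutions of $\Psi$. Each case then contradicts Lemma~\ref{unique}, as
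follows.

(1) Suppose that the time is $O(2^{\kappa^a}|G|^{h(\kappa)})$, where $a\ge1$ and
$h(\kappa)=o(\kappa/\log\kappa)$. Let $r$ be the largest power of two not
exceeding $m^{1/(2a)}$. Then $\kappa\le\kappa_0$ for some
$\kappa_0=\Theta(r\log m)$. As $a$ is fixed, $\kappa_0^a=o(m)$ and
$\log\kappa_0=\Theta(\log m)$, so that $h(\kappa_0)=o(r)$. Moreover,
$\log|G|=O(m/r)$. The total time, including the construction, is $2^{o(m)}$.

(2) Let $\gamma$ be as in Lemma~\ref{unique}. We choose a constant $r$ so large
that the construction, the rounding, and the factor $|G|^{O(1)}$ each cost
$O(2^{\gamma m/2})$. Now $\kappa=O(\log m)$, so the remaining factor is
$2^{m^{o(1)}}$. The total time is $O(2^{\gamma m})$.

(3) We choose $r$ as in~(2). Lemma~\ref{reduction}~(1) gives
$\log\log n\ge\log m-O(1)$ and $\kappa=O(\log m)$, with constants depending on
$r$. Thus, $\kappa\le g(n)\log\log n$ for all large $m$, and the total time is
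again $O(2^{\gamma m})$.

(4) We choose $r$ as in~(1) and apply Lemma~\ref{reduction} for each of the first
$3m+1$ primes. These are at most $m^{O(1)}$, and their product exceeds $2^{3m}$.
Hence, $\Psi$ has no solution exactly when all the residues vanish. Now
$\log|G|=O((m/r)\log m)$ and the exponent of $|G|$ is $o(r/\log m)$. The total
time is $2^{o(m)}$, contrary to the second statement of Lemma~\ref{unique}.
\qed

\smallskip

Since $k\le n''$, setting $d=2n+1$ yields the first part of the next corollary.
The second part holds because $2Z$ is the number of swings of player $n$, which
is also a difference of two knapsack counts.

\begin{corollary}
{\rm (1)} Under rETH, no bounded-error algorithm calculates the S-S index with
additive error, total variation distance, or relative error $2^{-d}$ in time
$2^{k^{O(1)}}(|G|+d)^{o(k/\log k)}$.

\noindent
{\rm (2)} The conclusions of Theorem~\ref{lowerbound} also hold for counting
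the swings of a player (the unnormalized Banzhaf index), and for exactly counting
the solutions of a 0-1 knapsack constraint with $\kappa$ distinct weights.
\end{corollary}

Theorem~\ref{lowerbound} restricts the growth of the prefactor. One would
normally remove this restriction by proving W[1]-hardness, that is, by giving an
{\em fpt Turing reduction} from Clique. Such a reduction decides whether a graph
with $V$ vertices has a clique of size $t$ in time $f(t)V^{O(1)}$, using the
exact S-S indices of games with at most $f(t)$ types, for some function $f$.
The obstacle is that there are very few such games. The proof below adapts the
table look-up argument of Kulikov and Mihajlin~\cite{KM}.

\begin{theorem}\label{barrier}
If a deterministic reduction of this kind exists, then for some $\delta>0$,
Max-3-SAT with $\nu$ variables can be solved in time $(2-\delta)^\nu$ times a
polynomial in the input size.
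\end{theorem}

\noindent
Proof.
We let the reduction convert every query to a compact form by
Theorem~\ref{findtypes}. For fixed $t$, it then runs in time $O(V^c)$, where
$c\ge1$ is an integer independent of $t$. We fix $r=6c$ and $t=\binom r3$.
In this proof, hidden constants may depend on the reduction, but not on the
constant $\alpha\in(0,1)$ chosen below.

Given a formula, we divide $m=\lfloor\alpha\nu\rfloor$ of its variables into $r$
blocks of nearly equal size. We assign each clause to a triple of blocks that
contains all of its variables among these $m$. We enumerate all the assignments
of the other $\nu-m$ variables. For each of them, we try all the polynomially
many ways of prescribing the number of satisfied clauses of each triple.

To test a prescription, we form a graph. Its vertices are the pairs consisting
of a triple and an assignment of that triple which attains the prescribed
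number. Two vertices are adjacent if their triples differ and their assignments
are consistent. The prescription is attainable exactly when this graph has a
clique of size $t$. As $V=O(2^{3m/r})$, the reduction takes $O(2^{m/2})$ time.

Every compact form that is queried has at most $f(t)$ types and $O(2^{m/2})$
players, so it has $O(m)$ bits. Using (\ref{naive}), we tabulate the answers for
all such forms in advance, in time $O(2^{c'm})$ for a constant $c'\ge1$. We now
choose $\alpha=1/(2c')$. Up to a polynomial factor, the total time is
$2^{\nu/2}+2^{(1-\alpha/2)\nu}$.
\qed

\smallskip

We know of no such algorithm for Max-3-SAT, and its nonexistence has been used
as a hardness hypothesis~\cite{LVW}.

\section{Conclusion}

We have shown that the types of a weighted majority game can be found, and that
all the S-S indices can be calculated to $d$ significant bits, in time
$2^{O(k\log^2k)}|G|^{O(1)}d^{O(k)}$. For a fixed number of types, the dependence
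on the error is thus polylogarithmic, even for relative error. Under rETH, and
with a prefactor $2^{k^{O(1)}}$, neither this exponent nor that of the naive
exact algorithm can be reduced to $o(k/\log k)$. The upper bound is asymptotic,
and we have not implemented Algorithm~B2.

Two questions remain open. The first is to close the gap of $\log k$ in the
exponent. The second is whether the exact index can be calculated in time
$f(k)|G|^{O(1)}$ for some very rapidly growing $f$. Theorem~\ref{lowerbound}
excludes $f(k)=2^{2^{o(k)}}$ under rETH, and Theorem~\ref{barrier} gives an
obstacle to excluding every $f$ by the standard method.

\section*{APPENDIX (Summation of polynomials over integer points)}

We derive the time bound of Theorem~\ref{tools}~(3) from Barvinok's theorem.

\begin{theorem}\label{barvinok}{\rm \cite{Bar,BP}}
Let $Y$ be the set of integer points of a polytope in $\mathbb R^k$ given by
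$O(k)$ inequalities with $L$-bit integer coefficients. In time
$(kL)^{O(k\log k)}$, one can calculate signs, integer vectors $g_i$, and nonzero
integer vectors $h_{ij}$ such that, as meromorphic functions of
$\xi\in\mathbb C^k$,
\[
 \sum_{x\in Y}e^{\xi\cdot x}
 =\sum_i\pm\frac{e^{\xi\cdot g_i}}{\prod_{j=1}^k(1-e^{\xi\cdot h_{ij}})}.
\]
\end{theorem}

\noindent
The dependence on $k$ is the standard one (see also~\cite{GMPZ}). After a small
relaxation of the right-hand sides, the polytope is simple and has $2^{O(k)}$
vertices. One step of Barvinok's decomposition uses a shortest vector to replace
a cone of index $\Delta$ by at most $k$ cones of index at most $\Delta^{1-1/k}$.
The recursion therefore has depth $O(k\log(kL))$ and $(kL)^{O(k\log k)}$ leaves,
and all the vectors have $(kL)^{O(1)}$ bits.

\smallskip

\noindent
Proof of Theorem~\ref{tools}~(3).
We put $K=1+kD\max_{i,j}\|h_{ij}\|_\infty$ and $\xi_0=(K,K^2,\ldots,K^k)$. Each
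$\xi_0\cdot h_{ij}$ is a nonzero multiple of $K$. Hence, $\xi\cdot h_{ij}\ne0$
for every $\xi$ in the grid $\xi_0+\{0,\ldots,D\}^k$. For each such $\xi$, we
substitute $t\xi$ into Theorem~\ref{barvinok} and expand every term as a Laurent
series in $t$ up to $t^D$. This gives $\sum_{x\in Y}(\xi\cdot x)^s$ for all
$s\le D$, in time $(kLD)^{O(1)}$ per term.

As a polynomial in $\xi$, this power sum has degree at most $D$. Its
coefficients are the sums $\sum_{x\in Y}x_1^{s_1}\cdots x_k^{s_k}$ with
$s_1+\cdots+s_k=s$, multiplied by multinomial coefficients. Interpolation on the
grid, which has $(D+1)^k$ points, recovers all of them. A linear combination of
these sums gives the required value within the stated time.
\qed

\end{document}
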